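\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\LTL}{\textsc{ltl}}
\newcommand{\LTLf}{\textsc{ltl}$_f$}
\newcommand{\X}{\bigcirc}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}[1]{\mathsf{#1}}

\title{Replacing Stochastic Fairness by State-Action Fairness in \LTLf\ Planning
Can Take Doubly Exponentially Many Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aminof, De Giacomo and Rubin showed that a temporally extended goal can be
achievable with probability one and yet unachievable under state-action
fairness. For \LTLf\ goals the gap closes if fairness is imposed on the product
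of the domain with a doubly exponential automaton for the goal. We show that in
the worst case there is no essentially cheaper repair of the domain. We give a
fixed two-state domain and \LTLf\ goals of size $O(n)$, achievable with
probability one, that become achievable under state-action fairness only in
refinements with at least $2^{2^n}$ transitions, whatever states or copies of
actions are added. The bound rests on an exact characterization, valid for all
finite fully observable domains and \LTLf\ goals. The least number of
strong-fairness constraints that the agent needs, if it chooses when to invoke
them, equals the exponent of $1/\eps$ in its optimal worst-case expected time to
the goal when outcomes are only known to have probability at least $\eps$. For a
fixed domain and uniform outcomes, the optimal expected time can be triply
exponential in the goal, but is at most doubly exponential if a state-action
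fair solution exists. We also show that a feasible fairness assumption written
in \LTL\ may have to be exponentially larger than the goal it is tailored to,
and that, for explicit domains and reachability goals, deciding whether $k$
constraints suffice is equivalent to solving parity games.
\end{abstract}

\section{Introduction}\label{sec:intro}

An agent whose actions may fail usually relies on trying again. To justify such
a plan one needs an assumption on how the outcomes of actions are chosen.
Aminof, De Giacomo and Rubin~\cite{ADR} compare two standard assumptions.

\paragraph{Two notions of fairness.}
Under \emph{stochastic fairness}, outcomes are drawn at random with unknown
positive probabilities, and the goal must hold with probability one. Under
\emph{state-action fairness}, an adversary picks the outcomes, but an action
tried infinitely often in a state must show each of its outcomes there
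infinitely often. The two assumptions make the same reachability goals
achievable. The main observation of~\cite{ADR} is that this fails for temporally
extended goals.

\paragraph{Repairing the domain.}
State-action fairness depends on how the domain is written. Splitting a state,
or giving an action a second name, creates new fairness constraints and so helps
the agent. In particular, the product of the domain with a deterministic
automaton for an \LTLf\ goal turns the goal into reachability. State-action fair
planning on the product therefore solves stochastic-fair planning on the
original domain; this is the analysis of earlier algorithms given
in~\cite[Section~4]{ADR}. The product, however, is doubly exponential in the
goal.

\paragraph{How many fairness constraints are really needed?}
The size of the automaton does not answer this question, because a repaired
domain need not recognize the goal. The policy has unlimited memory and can
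track the goal itself. The domain only has to keep the adversary from
correlating outcomes in a harmful way. Indeed, goals with doubly exponential
automata may need only singly exponentially many constraints
(Remark~\ref{rem:independent}), and problems without dead ends never need more
(Remark~\ref{rem:deadends}). We show that the answer is determined by how long
the agent has to wait for its goal.

\paragraph{Outline of the paper and contributions.}
Throughout, domains are finite and fully observable, goals are \LTLf\ formulas,
and the size of a formula is its number of distinct subformulas.

In Section~\ref{sec:framework} we define the \emph{degree} of a planning
problem: the least number of strong-fairness constraints that make it solvable
when the agent decides where they apply. In Section~\ref{sec:exponent} we prove
that the degree is $d$ exactly when the optimal expected time to the goal is
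$\Theta(\eps^{-d})$, against environments that give every outcome probability at
least $\eps$. Up to a factor depending only on the domain, $d+1$ is also the
size of the smallest repair.

In Section~\ref{sec:refinements} we construct goals of size $O(n)$ and degree at
least $2^{2^n}$ on a fixed domain. So the doubly exponential product cannot be
avoided. These goals are achievable with probability one, but with fair coins no
policy has more than a $2^{-2^n}$ chance of achieving them in $2^{2^{2^n}}$
steps. Goals with a state-action fair solution never behave this way.

In Section~\ref{sec:arbitrary} we keep the domain and allow any feasible
language-theoretic assumption, chosen with knowledge of the goal. Its B\"uchi
automata may need doubly exponential size, and its \LTL\ formulas exponential
size. In Section~\ref{sec:computing} we show that bounding the degree of an
explicit reachability problem is equivalent to solving parity games.

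\section{Fair Planning Problems}\label{sec:framework}

We follow the framework of~\cite{ADR}.

\paragraph{Domains, traces and policies.}
A \emph{domain} $D=(St,Act,s_0,Tr)$ has finite sets of states and actions, an
initial state, and transitions $Tr\subseteq St\times Act\times St$. The
\emph{outcomes} of $a$ in $s$ form the set $Tr(s,a)$, and $a$ is
\emph{applicable} in $s$ if this set is nonempty. Every state has an applicable
action. We write $b=\max_{s,a}|Tr(s,a)|$. A \emph{trace} is a sequence
$(s_0,a_0)(s_1,a_1)\cdots$ with $s_{i+1}\in Tr(s_i,a_i)$. A \emph{policy} $f$
maps each history $s_0\cdots s_i$ to an action applicable in $s_i$, and an
\emph{$f$-trace} is a trace whose actions are chosen by $f$.

\paragraph{Goals and products.}
States and actions assign values to Boolean fluents and action variables. A goal
$\psi$ is an \LTLf\ formula over these, with strong next $\X$ and until $\U$. An
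infinite trace satisfies $\psi$ if a nonempty finite prefix does. The length of
the shortest such prefix is the \emph{time to the goal}.

The finite traces satisfying $\psi$ are recognized by a nondeterministic
automaton with $2^{O(|\psi|)}$ states~\cite{DV}, hence by a deterministic one
with $2^{2^{O(|\psi|)}}$ states. Fix the latter and form its synchronous product
with $D$. We call the states of the product \emph{vertices} and write $m$ for
their number, $v_0$ for the initial vertex, and $F$ for the accepting vertices.
The time to the goal is the number of steps until $F$ is reached.

\paragraph{Fairness.}
The problem $\langle D,\psi\rangle$ is \emph{stochastically solvable} if some
policy satisfies $\psi$ with probability one when outcomes are drawn uniformly.
Any other fixed positive probabilities give the same notion. A trace is
\emph{state-action fair} if every pair $(s,a)$ occurring infinitely often is
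followed infinitely often by each of its outcomes. The problem is
\emph{state-action solvable} if, for some policy $f$, all state-action fair
$f$-traces satisfy $\psi$.

\paragraph{Refinements.}
A \emph{refinement} of $D$ is a domain $D'=(St',Act',s_0',Tr')$ with maps
$\alpha:St'\to St$ and $\beta:Act'\to Act$ such that $\alpha(s_0')=s_0$ and
\[
\alpha(Tr'(s',a'))=Tr(\alpha(s'),\beta(a'))
\quad\text{whenever $a'$ is applicable in $s'$.}
\]
The goal is evaluated on the image of a trace under these maps. This covers
products with deterministic automata, duplicated actions, and additional fluents
that change nondeterministically. Let $\rho(D,\psi)$ be the least number of
transitions, that is, of state-action fairness constraints, in a refinement on
which $\psi$ is state-action solvable. It is $\infty$ if there is none.

\paragraph{Requests.}
A \emph{$k$-colour policy} chooses at each step an action and a possibly empty
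set of \emph{requests}. A request consists of a colour in $\{1,\dots,k\}$ and an
outcome of the action. It is \emph{granted} if that outcome occurs. A trace of
the policy is \emph{request-fair} if every colour requested infinitely often is
granted infinitely often. Each colour is thus one strong-fairness constraint.
The policy is a \emph{solution} if all its request-fair traces satisfy $\psi$.
The \emph{degree} $\deg(D,\psi)$ is the least $k$ admitting a $k$-colour
solution, or $\infty$ if there is none. Degree $0$ means that a strong solution
exists.

A solution is \emph{ordered} if it makes at most one request per step and, on
each of its infinite traces that violate $\psi$, some colour is requested
infinitely often and the largest such colour is granted only finitely often.

\paragraph{Expected time.}
For $0<\eps\le 1/b$, an \emph{$\eps$-environment} chooses at each step, as a
function of the trace so far, a distribution that gives each outcome probability
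at least $\eps$. Define
\[
T(\eps)=\inf_{\text{policies}}\ \sup_{\text{$\eps$-environments}}
\E[\text{time to the goal}].
\]

\begin{example}
The separating example of~\cite{ADR} has one action and three states $\s l$,
$\s m$, $\s r$. It starts in $\s l$, moves from $\s l$ and $\s r$ to $\s m$, and
moves from $\s m$ to $\s l$ or $\s r$. The goal
$\Diamond(\s l\wedge\X\X\s l)$ fails on the state-action fair path
$(\s l\,\s m\,\s r\,\s m)^\omega$. Two colours suffice: in $\s m$, request
$\s l$ with colour $1$ if the previous state was $\s r$, and with colour $2$
otherwise. Correspondingly, $T(\eps)=\Theta(\eps^{-2})$.
\end{example}

\section{Number of Constraints $=$ Exponent of the Waiting Time}
\label{sec:exponent}

This section proves the characterization on which our main lower bound rests.

\begin{theorem}\label{thm:exponent}
Let $d=\deg(D,\psi)$. If $\langle D,\psi\rangle$ is not stochastically solvable,
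then $d=\rho(D,\psi)=\infty$. Otherwise $d\le m$, and:
\begin{enumerate}
\item $\frac12(2mb\eps)^{-d}\le T(\eps)\le m\eps^{-d}$ for all
$0<\eps\le1/(4mb)$;
\item there is an ordered solution with $d$ colours;
\item $d\le\rho(D,\psi)\le(bd+1)\,|Tr|$.
\end{enumerate}
\end{theorem}

We first turn constraints into a time bound, and then a time bound into
constraints.

\begin{lemma}\label{lem:time}
If there is a $k$-colour solution, then $T(\eps)\le m\eps^{-k}$ for all
$0<\eps\le1/b$.
\end{lemma}

\begin{proof}
On the product, the agent wins if $F$ is reached or some colour is requested
infinitely often and granted finitely often. This is a Rabin condition on a
finite game, and a player who wins a Rabin game can do so without
memory~\cite{Klarlund}. Fix a solution whose action and requests depend only on
the current vertex. Let $H$ be the graph it induces on the vertices that it can
reach before $F$.

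We prove the following by induction on $j$. If at most $j$ colours are requested
in a set $W$ of vertices of $H$, then, after any history ending in $W$, the
expected time to leave $W$ is at most $|W|\eps^{-j}$. Taking all vertices of $H$
gives the lemma.

Before it leaves $W$, a play enters each strongly connected component of $W$ at
most once. So we may assume that $W$ is strongly connected. A single vertex
without a loop is left in one step. Otherwise, consider a play that reaches $W$,
stays there, and takes every edge inside $W$ infinitely often. It avoids $F$, so
it is not request-fair. Hence some colour $c$ is requested in $W$ and granted by
no edge inside $W$. In particular $j\ge1$.

Let $W'\subsetneq W$ be the set of vertices not requesting $c$. Divide the play
into phases. A phase runs until the play is outside $W'$ and then, if the play
is still in $W$, takes one more step. By induction, its conditional expected
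length is at most $|W'|\eps^{-(j-1)}+1$. The extra step grants $c$, and so
leaves $W$, with probability at least $\eps$. The expected number of phases is
therefore at most $1/\eps$, and the expected total time is at most
$(|W'|\eps^{-(j-1)}+1)/\eps\le|W|\eps^{-j}$.
\end{proof}

For the converse, the agent requests the outcome that most reduces its expected
time. The colour of the request is the order of magnitude of that reduction.

\begin{lemma}\label{lem:colours}
Let $0<\eps\le1/(4mb)$ and $R=1/(2mb\eps)$. If $T(\eps)<\infty$, there is an
ordered solution with $k$ colours, where $k\le m$ and $R^k\le2T(\eps)$.
\end{lemma}

\begin{proof}
Put $\delta=b\eps$, so that $R=1/(2m\delta)\ge2$. Let $h(v)$ be defined like
$T(\eps)$ but starting from vertex $v$, with $h=0$ on $F$.

Whatever action is played in $v$, the environment can give probability $\eps$ to
each outcome and add the remaining probability to an outcome maximizing $h$. It
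can then continue with an arbitrarily good response to the rest of the policy.
As there are finitely many actions, every $v\notin F$ with $h(v)<\infty$ has an
action $a_v$ whose outcomes $w$ all have finite $h$ and satisfy
\begin{equation}\label{eq:bellman}
h(v)\ \ge\ 1+(1-\delta)\max_w h(w)+\delta\min_w h(w).
\end{equation}
The agent plays these actions, and we consider only the vertices it can reach
before $F$. By~\eqref{eq:bellman}, $h(v)\ge(1-\delta)h(w)$ along every edge. So
each of these vertices has $h(v)\le(1-\delta)^{-m}h(v_0)\le2T(\eps)$.

Let $\mathit{up}(v)=\max_w h(w)-h(v)$ and $\mathit{dn}(v)=h(v)-\min_w h(w)$.
Then~\eqref{eq:bellman} reads
\[
\delta\cdot\mathit{dn}(v)\ \ge\ 1+(1-\delta)\,\mathit{up}(v).
\]
If $\mathit{up}(v)<0$, the agent makes no request in $v$. Otherwise
$\mathit{dn}(v)\ge1/\delta\ge R$, and the agent requests an outcome minimizing
$h$, with colour $c(v)=\lfloor\log_R\mathit{dn}(v)\rfloor\ge1$. In this case
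\begin{equation}\label{eq:scales}
\mathit{dn}(v)\ge R^{c(v)}
\qquad\text{and}\qquad
\mathit{up}(v)\le2\delta\cdot\mathit{dn}(v)<2\delta R^{c(v)+1}=R^{c(v)}/m .
\end{equation}

Consider an infinite play that avoids $F$, and the graph $G$ of the edges it
takes infinitely often. Every edge of $G$ lies on a simple cycle of $G$. Some
vertex of $G$ makes a request, since otherwise $h$ would strictly decrease around
a cycle. Let $c$ be the largest colour requested in $G$, and suppose that an edge
of $G$ grants it. By~\eqref{eq:scales}, this edge lowers $h$ by at least $R^c$.
Each of the fewer than $m$ other edges of a simple cycle through it raises $h$ by
less than $R^c/m$. This is impossible, so the policy is an ordered solution.

At most $m$ colours are used, and each satisfies
$R^{c(v)}\le\mathit{dn}(v)\le h(v)\le2T(\eps)$. Renumber them $1,\dots,k$ in
increasing order. If $k=0$, the bound holds because $T(\eps)\ge1$.
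\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
We first show that $d\le\rho(D,\psi)$ always holds. Let $f'$ be a state-action
fair solution on a refinement $D'$. Use one colour for each triple $(s',a',t)$
with $t\in\alpha(Tr'(s',a'))$; there are at most $|Tr'|$ of them. The agent in
$D$ simulates an $f'$-trace. When $f'$ plays $a'$ in $s'$, the agent plays
$\beta(a')$ and requests every outcome $t$, with colour $(s',a',t)$. When $t$
occurs, it picks the next simulated state from $Tr'(s',a')\cap\alpha^{-1}(t)$ in
round-robin order, with a separate pointer for each colour. If the real trace is
request-fair, the simulated trace is state-action fair, so $\psi$ holds.

If $d<\infty$, Lemma~\ref{lem:time} gives a policy with finite expected time
against uniform outcomes, so the problem is stochastically solvable. This proves
the first claim. Now assume that it is stochastically solvable. Almost-sure
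reachability in a finite Markov decision process is achieved by a memoryless
policy~\cite[Chapter~10]{BK}. Under such a policy on the product, every reachable
vertex has a path to $F$ of length at most $m$, so
$T(\eps)\le m\eps^{-m}<\infty$. Lemma~\ref{lem:colours} gives $d\le k\le m$, and
the two lemmas together give item~1.

For item~2, they give $(2mb\eps)^{-k}\le2m\eps^{-d}$, which forces $k\le d$ when
$\eps$ is small enough.

For the upper bound in item~3, replace each action $a$ by $bd+1$ copies: a plain
one, and a copy $(a,c,i)$ for each $c\le d$ and $i\le b$. Follow an ordered
$d$-colour solution. Play $(a,c,i)$ when it requests the $i$th outcome of $a$
with colour $c$, and the plain copy when it makes no request. If $c$ is requested
infinitely often, then some $(a,c,i)$ is played infinitely often in one state.
State-action fairness then grants $c$ infinitely often.
\end{proof}

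Since $D$ refines itself, state-action solvability implies $d\le|Tr|$. Applying
Lemma~\ref{lem:time} with $\eps=1/b$ gives the following.

\begin{corollary}\label{cor:time}
With uniform outcomes, a stochastically solvable goal can be achieved in expected
time at most $m\,b^{m}$, and a state-action solvable goal in expected time at
most $m\,b^{|Tr|}$. For a fixed domain these bounds are, respectively, triply and
doubly exponential in $|\psi|$.
\end{corollary}

\section{Lower Bound for Refinements}\label{sec:refinements}

By Theorem~\ref{thm:exponent}, on a fixed domain the degree and $\rho$ are at
most $2^{2^{O(|\psi|)}}$ whenever they are finite. We now match this bound, and
also the first bound of Corollary~\ref{cor:time}.

Let $D_0$ have one fluent, $\s{coin}$, and four action variables, $\s{cell}$,
$\s{chal}$, $\s{adr}$ and $\s{dat}$. Every action is applicable in both states
and has both states as outcomes. The initial state is arbitrary.

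\begin{theorem}\label{thm:main}
For every $n\ge2$ there is an \LTLf\ goal $\psi_n$ of size $O(n)$, stochastically
solvable on $D_0$, such that:
\begin{enumerate}
\item $\rho(D_0,\psi_n)\ge\deg(D_0,\psi_n)\ge2^{2^n}$;
\item with uniform outcomes, every policy achieves $\psi_n$ within $2^{2^{2^n}}$
steps with probability at most $2^{-2^n}$.
\end{enumerate}
\end{theorem}

A domain with $z$ Boolean variables has at most $4^z$ transitions. So item~1 also
says that a successful refinement needs at least $2^{n-1}$ fluents and action
variables in total.

The idea is to make the agent maintain a counter of $2^n$ bits, which must be
reset after any unlucky coin. A short formula cannot check every increment, but
it can check one bit chosen by the environment. We take this use of challenges
from the hardness proofs in~\cite{CY,ADR}. A cheat is caught only with
probability $2^{-n}$, so we add a final lottery that makes being caught far more
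likely than profiting.

\paragraph{Rounds.}
Let $N=2^n$ and $L=2^N$. Position $0$ of a trace is ignored. The remaining
positions are divided into \emph{rounds} $0,1,\dots$. A round consists of $N$
\emph{cells} followed by a \emph{challenge}, each $n$ positions long. The agent
must mark the first position of each cell with $\s{cell}$, and that of each
challenge with $\s{chal}$. In cell $i$, for $0\le i<N$, it must spell $i$ in
binary with $\s{adr}$, least significant bit first. In challenges $\s{adr}$ must
be false. Define
\begin{align*}
\s{gap}&:=\textstyle\bigwedge_{0<i<n}\X^i(\neg\s{cell}\wedge\neg\s{chal}),
&\s{zero}&:=\textstyle\bigwedge_{i<n}\X^i\neg\s{adr},\\
\s{first}&:=\s{cell}\wedge\neg\s{chal}\wedge\s{zero},
&\s{ones}_i&:=\textstyle\bigwedge_{j<i}\X^j\s{adr},\\
\s{inc}&:=\textstyle\bigwedge_{i<n}
\big(\X^{n+i}\s{adr}\leftrightarrow(\X^i\s{adr}\oplus\s{ones}_i)\big),
\end{align*}
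where $\oplus$ is exclusive or. Let $\s{Fmt}$ be the conjunction of $\s{first}$
and
\begin{align*}
&\Box\big(\s{cell}\to\s{gap}\wedge
  (\s{ones}_n\to\X^n(\s{chal}\wedge\neg\s{cell}))\wedge
  (\neg\s{ones}_n\to\s{inc}\wedge\X^n(\s{cell}\wedge\neg\s{chal}))\big),\\
&\Box\big(\s{chal}\to\s{gap}\wedge\s{zero}\wedge
  (\X^n\s{true}\to\X^n\s{first})\big).
\end{align*}
A finite trace satisfies $\X\s{Fmt}$ iff, after position $0$, it consists of one
or more complete rounds in this format. In such a trace $\s{first}$ marks exactly
the starts of rounds.

We attach three quantities to round $t$, whether or not the agent follows the
format.
\begin{itemize}
\item The \emph{counter} $X_t\in[0,L)$ has as its digit $i$ the value of
$\s{dat}$ at the start of cell $i$. Digit $0$ is the most significant.
\item The \emph{index} $I_t\in[0,N)$ is the number spelled by $\s{coin}$ in the
challenge. It is drawn after $X_t$ has been written.
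\item The round is \emph{lucky} if $\s{coin}$ holds at all $nN$ positions of its
cells.
\end{itemize}

\paragraph{The goal.}
We require the following of the rounds in a finite trace.
\begin{enumerate}
\item[(i)] $X_0=0$, and $X_{t+1}=0$ if round $t$ is unlucky and not the last.
\item[(ii)] If round $t$ is lucky and not the last, then $X_{t+1}$ and
$(X_t+1)\bmod L$ agree in digit $I_{t+1}$.
\item[(iii)] For some $t$, we have $X_t=L-1$ and rounds $t$ and $t+1$ are both
lucky.
\end{enumerate}
To express these, we use three operators:
\begin{align*}
\s{Ch}\,\phi&:=\neg\s{chal}\U(\s{chal}\wedge\phi),&
\s{Nx}\,\phi&:=\s{Ch}(\neg\s{cell}\U(\s{cell}\wedge\phi)),&
\s{All}\,\phi&:=(\s{cell}\to\phi)\U\s{chal}.
\end{align*}
Evaluated in the cells of a round, they say that $\phi$ holds, respectively, at
the start of its challenge, at the start of the next round, and at all its
remaining cell starts. Put $\s{lucky}:=\s{coin}\U\s{chal}$. For an operator $O$
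that leads to the start of a challenge, the formula
\[
\s{at}[O]:=\textstyle\bigwedge_{i<n}(\X^i\s{adr}\leftrightarrow O\,\X^i\s{coin})
\]
holds at the start of a cell iff the cell's number is the index spelled in that
challenge. Now let $\psi_n:=\X(\s{Fmt}\wedge\phi_1\wedge\phi_2\wedge\phi_3)$,
where
\begin{align*}
\phi_1&:=\s{All}\,\neg\s{dat}\ \wedge\
 \Box(\s{first}\wedge\neg\s{lucky}\wedge\s{Nx}\,\s{true}\to
 \s{Nx}\,\s{All}\,\neg\s{dat}),\\
\phi_2&:=\Box\big(\s{first}\wedge\s{lucky}\wedge\s{Nx}\,\s{true}\to
 \s{All}(\s{at}[\s{Nx}\,\s{Ch}]\to\s{ok})\big),\\
\s{ok}&:=(\s{dat}\oplus\X\,\s{All}\,\s{dat})\leftrightarrow
 \s{Nx}\,\s{All}(\s{at}[\s{Ch}]\to\s{dat}),\\
\phi_3&:=\Diamond(\s{first}\wedge\s{lucky}\wedge\s{All}\,\s{dat}\wedge
 \s{Nx}\,\s{lucky}).
\end{align*}
The left side of $\s{ok}$ is the current digit of $(X_t+1)\bmod L$, because a
digit flips iff all later digits are $1$. The right side is digit $I_{t+1}$ of
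$X_{t+1}$. Thus $\phi_1,\phi_2,\phi_3$ express (i), (ii), (iii). The formulas
$\X^i\phi$ share subformulas, as do the formulas $\s{ones}_i$, so
$|\psi_n|=O(n)$. Written out in full, $\psi_n$ has polynomial length.

\begin{lemma}\label{lem:counter}
Let $0<\eps\le1/2$ and $q=\eps^{nN}$. Suppose that the coins are independent,
true with probability $\eps$ in cells, and fair in challenges. Then every policy
achieves $\psi_n$ within $M$ steps with probability at most $Nq+Mq^L$.
\end{lemma}

\begin{proof}
Each round is lucky with probability $q$, independently of the past. Say that
round $u\ge1$ \emph{cheats} if round $u-1$ is lucky and
$X_u\ne(X_{u-1}+1)\bmod L$. It is \emph{caught} if the two numbers differ in
digit $I_u$. Call a cheating round \emph{live} if no earlier round was caught.
Since $I_u$ is uniform and drawn after $X_u$, a cheat is caught with conditional
probability at least $1/N$. Hence the expected number of live cheats is at most
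$N$.

Suppose that a prefix of length at most $M$ satisfies $\psi_n$. By (ii), none of
its rounds is caught. Take $t$ as in (iii), and let $u_0\le t$ be least such that
rounds $u_0,\dots,t$ are all lucky. By (i), $X_{u_0}=0$. There are two cases.

\emph{No round in $(u_0,t]$ cheats.} Then $X_t=(t-u_0)\bmod L$, so
$t-u_0\ge L-1$. Thus $L$ consecutive rounds among the first $M$ are lucky. This
has probability at most $Mq^L$.

\emph{Some round $u\in(u_0,t]$ cheats.} This cheat is live. Let $\sigma(u)$ be
the first round from $u$ on whose counter is $L-1$. Then $\sigma(u)\le t$, so
round $\sigma(u)+1$ is lucky. For fixed $u$ and $j\ge u$, the event that $u$ is a
live cheat and $\sigma(u)=j$ is determined by the end of round $j$. Given this
event, round $j+1$ is lucky with probability $q$. Summing over $j$ and $u$, this
case has probability at most $q\sum_u\Pr[u\text{ is a live cheat}]\le qN$.
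\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Consider the policy that follows the format, starts the counter at $0$,
increments it modulo $L$ after a lucky round, and resets it after an unlucky one.
It never violates (i) or (ii). With probability one there are eventually $L+1$
consecutive lucky rounds. The counter equals $L-1$ in one of the first $L$ of
them, which gives (iii). So $\psi_n$ is stochastically solvable.

The environment of Lemma~\ref{lem:counter} is an $\eps$-environment. We have
$Nq\le1/4$, so for $M=\lfloor q^{-L}/4\rfloor$ every policy needs more than $M$
steps with probability at least $1/2$. Hence $T(\eps)\ge\eps^{-nNL}/8$. Letting
$\eps\to0$ in Theorem~\ref{thm:exponent} gives
$\rho(D_0,\psi_n)\ge\deg(D_0,\psi_n)\ge nNL\ge2^{2^n}$.

For item~2, take $\eps=1/2$ and $M=2^L$. The bound in Lemma~\ref{lem:counter}
becomes $2^{n-nN}+2^{L-nNL}$. For $n\ge2$, both terms are at most $2^{-N-1}$.
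\end{proof}

\begin{remark}\label{rem:deadends}
Dead ends are essential to this lower bound. Suppose that every finite trace of
$D$ extends to an infinite trace satisfying $\psi$. The nondeterministic
automaton for $\psi$ shows that the goal can then always be completed within
$k=|St|\cdot2^{O(|\psi|)}$ steps. Let the agent pick such a completion, request
its $j$th outcome with colour $j$, and start afresh after any refusal. A grant of
colour $j$ is followed by the goal or by a request of colour $j+1$. So this is a
solution, and $\deg(D,\psi)\le k$.
\end{remark}

\section{Lower Bound for Arbitrary Fairness Assumptions}\label{sec:arbitrary}

Instead of refining the domain, one could keep it and assume something stronger
than state-action fairness. An \emph{assumption} is a set $\Phi$ of infinite
traces. Adapting the criterion of~\cite{AFK}, we call it \emph{feasible} if, for
every policy $f$, every finite $f$-trace extends to an $f$-trace in $\Phi$. Every
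assumption that has probability one under all policies is feasible. We say that
$\Phi$ \emph{suffices} for $\psi$ if, for some policy $f$, all $f$-traces in
$\Phi$ satisfy $\psi$.

A stochastically solvable goal always has a feasible sufficient assumption with a
deterministic B\"uchi automaton of at most $m+1$ states. Take a memoryless
almost-sure policy on the product, and assume that $F$ is reached unless the
agent departs from this policy. Nondeterministic automata cannot avoid the doubly
exponential size of this construction.

\begin{theorem}\label{thm:arbitrary}
For every $n\ge2$ there is an \LTLf\ goal $\chi_n$ of size $O(n)$, stochastically
solvable on $D_0$, with the following property. If a feasible assumption $\Phi$
suffices for $\chi_n$, then every nondeterministic B\"uchi automaton for $\Phi$
has at least $2^{(2^n-1)/2}$ states, and every \LTL\ formula for $\Phi$ has size
$\Omega(2^n)$.
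\end{theorem}

\begin{proof}
We reuse the rounds of Section~\ref{sec:refinements}. Let $Y_t\in\{0,1\}^N$ list
the coins at the cell starts of round $t$. The goal requires the format, and it
requires that $\s{dat}$ first holds (after position $0$) just before the
challenge of some round $t\ge1$. This is a \emph{claim} that $Y_t=Y_0$, and the
goal further requires that $Y_t$ and $Y_0$ agree in digit $I_t$. Formally,
\begin{align*}
\s{Cl}\,\phi&:=\neg\s{dat}\U(\s{dat}\wedge\s{Ch}\,\phi),\qquad
\s{bit}:=\s{All}(\s{at}[\s{Cl}]\to\s{coin}),\\
\s{claim}&:=(\neg\s{dat}\wedge\neg\s{chal})\U(\s{dat}\wedge\X\s{chal}),\\
\chi_n&:=\X\Big(\s{Fmt}\wedge\neg\s{claim}\wedge
\bigvee_{\lambda\in\{\s{bit},\neg\s{bit}\}}
\big(\lambda\wedge(\neg\s{dat}\U(\s{first}\wedge\s{claim}\wedge\lambda))\big)\Big).
\end{align*}
Waiting until $Y_t=Y_0$ and then claiming achieves $\chi_n$ with probability one.

Let $f$ witness that $\Phi$ suffices. By feasibility, every finite $f$-trace
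extends to a trace satisfying $\chi_n$. Let $g$ be the policy that agrees with
$f$ at position $0$, then follows the format and never sets $\s{dat}$. We observe
that
\begin{equation}\label{eq:claim}
\text{every $g$-trace with $Y_t\ne Y_0$ for all $t\ge1$ is an $f$-trace violating
$\chi_n$.}
\end{equation}
Such a trace violates $\chi_n$ because it contains no claim. If $f$ departed from
it, the first departure would break the format, set $\s{dat}$ at a wrong
position, or make a false claim. In the first two cases no extension satisfies
$\chi_n$. In the third, the same is true once the next $n$ coins spell a digit in
which $Y_t$ and $Y_0$ differ. Each case is a contradiction.

After their common first letter, the $g$-traces are exactly the infinite words
over the finite alphabet $\Gamma$ of possible rounds under $g$. Each
$\gamma\in\Gamma$ determines a string $Y(\gamma)$, and all $2^N$ strings occur.
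Take a B\"uchi automaton for $\Phi$ with $S$ states. View it as reading letters
of $\Gamma$, with a transition accepting if the underlying run passes through an
accepting state. For each state $z$ from which some word of $\Gamma^\omega$ is
accepted, fix an accepted word $w_z$ that uses at most $2S$ letters. Such a word
is given by a shortest path to an accepting transition that lies on a cycle,
followed by a shortest cycle through that transition, repeated forever.

Suppose that $2S^2<2^N$. Then there is $\gamma_0\in\Gamma$ such that
$Y(\gamma_0)\ne Y(\gamma)$ for every letter $\gamma$ of every $w_z$. By
feasibility, some $g$-trace with first round $\gamma_0$ is in $\Phi$. Let $z$ be
the state of an accepting run after that round. The $g$-trace with rounds
$\gamma_0w_z$ is then in $\Phi$ as well, which contradicts~\eqref{eq:claim} and
the choice of $f$. Hence $S\ge2^{(N-1)/2}$. Finally, an \LTL\ formula $\phi$ has
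a B\"uchi automaton with $2^{O(|\phi|)}$ states~\cite{VW}.
\end{proof}

\begin{remark}\label{rem:independent}
A deterministic automaton for $\chi_n$ must remember $Y_0$, so it is doubly
exponential. Yet $\deg(D_0,\chi_n)\le N$. In each round after the first, the
agent requests the digits of $Y_0$ in turn, with colours $1,\dots,N$, until one
is refused, and it claims if none is. Theorem~\ref{thm:main} is therefore not
explained by the size of automata alone.
\end{remark}

\section{Computing the Degree}\label{sec:computing}

Recall that Even wins a play of a parity game if the largest priority seen
infinitely often is even, and that one of the players has a memoryless winning
strategy~\cite{EJ}.

\begin{theorem}\label{thm:parity}
Given an explicitly represented domain $D$ and a number $k$, deciding whether
$\deg(D,\Diamond\s{target})\le k$ is logspace equivalent to deciding the winner
of a parity game. The reduction to parity games works for any goal given by a
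deterministic automaton on finite traces.
\end{theorem}

\begin{proof}
\emph{Reduction to parity games.} We may assume $k\le m$. On the product, Even
picks an action and at most one request, and Odd picks the outcome. A step has
priority $2c+1$ if it grants colour $c$, priority $2c$ if it refuses colour $c$,
and priority $1$ if there is no request. Vertices of $F$ are absorbing with
priority $2$. Even's winning strategies are exactly the ordered $k$-colour
solutions. By Theorem~\ref{thm:exponent}, one exists iff the degree is at most
$k$.

\emph{Reduction from parity games.} Take a game with $r$ vertices. Without loss
of generality each has two successors, and the priorities lie in $[1,2k-2]$ with
$k=O(r)$. A \emph{toss} is an action with two outcomes, heads and tails. The
domain simulates a visit to a vertex in two stages. The first depends on the
priority.
\begin{itemize}
\item Priority $2j-1$ is a \emph{wait of order $j$}: toss until $j$ consecutive
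heads appear.
\item Priority $2j$ is a \emph{chance}: toss until the first tails, but move to
an absorbing target if the first $k-j$ tosses are all heads.
\end{itemize}
The second stage selects the successor. At a vertex of Even, the agent chooses
it. At a vertex of Odd, it is determined by the majority of $2k+1$ tosses. Each
vertex needs $O(k^2)$ states.

Suppose that Even wins. The agent follows her strategy and requests heads in the
first stage. In a wait it uses colour $i$ after $i-1$ consecutive heads. In a
chance of priority $2j$ it uses colours $j+1,\dots,k$ in turn. Consider a
request-fair trace that misses the target. It cannot stay in one wait forever,
since a grant there leads to the next colour or to the exit. So it simulates an
infinite play, whose largest recurring priority is some $2j$. Eventually the
waits use only colours up to $j$, while colour $j+1$ is requested infinitely
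often. From then on, a grant of a colour $c>j$ leads to a request of $c+1$, or to
the target if $c=k$. By induction on $c$ the target is reached, a contradiction.
So the degree is at most $k$.

Suppose that Odd wins, and fix a memoryless winning strategy for him. Let the
environment give heads probability $\eps$ in the first stage. In the second, let
each toss favour Odd's move with probability $1-\eps$. An \emph{error}, meaning a
majority against that move, has probability at most $2^{2k+1}\eps^{k+1}$ per
visit. Fix a policy with finite expected time $\tau$, and stop the play at the
target or at the first error. Up to then, let $A_j$ count the chances of priority
$2j$ that are entered, and $B_j$ the waits of order greater than $j$.

Every reachable cycle consistent with Odd's strategy has an odd largest priority.
So among $r+1$ visits to priority $2j$ there is an intervening wait of order
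greater than $j$, and $A_j\le r(B_j+1)$. Each such wait lasts at least
$\eps^{-(j+1)}$ steps in expectation, so $\E[B_j]\le\eps^{j+1}\tau$. The play
stops with probability one, hence
\[
1\le\sum_{j=1}^{k-1}\eps^{k-j}\,\E[A_j]+2^{2k+1}\eps^{k+1}\tau
\le rk\eps+(rk+2^{2k+1})\,\eps^{k+1}\tau .
\]
Thus $T(\eps)=\Omega(\eps^{-(k+1)})$ as $\eps\to0$, and the degree exceeds $k$ by
Lemma~\ref{lem:time}.
\end{proof}

\section{Related Work and Discussion}\label{sec:discussion}

The closest work is~\cite{ADR}. It separates the two notions of fairness and
shows that the product construction changes the meaning of state-action fairness.
It does not ask how large a change is needed, and its goal complexity is the same
under both notions. We are not aware of earlier lower bounds like those of
Theorems~\ref{thm:main} and~\ref{thm:arbitrary}, or of the equality in
Theorem~\ref{thm:exponent}.

\paragraph{Related work in verification.}
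Replacing probability by fairness goes back to extreme fairness~\cite{Pnueli} and
$\alpha$-fairness~\cite{PZ}, which impose infinitely many constraints at once.
Varacca and V\"olzer~\cite{VV} relate correctness under some fairness assumption
to correctness with probability one. The planners of Arons, Pnueli and
Zuck~\cite{APZ} occasionally fix a bounded number of consecutive coin tosses,
which is the idea behind Remark~\ref{rem:deadends}. Esparza, Gaiser and
Kiefer~\cite{EGK} certify almost-sure termination by patterns of tosses. For
finite programs without nondeterminism, they obtain patterns of length quadratic
in the number of states. These works give sufficient assumptions, whereas we
determine how many constraints are necessary.

Chatterjee, Henzinger and Jobstmann~\cite{CHJ} show that finding a smallest set
of fair edges that makes a game winnable is \textsc{np}-hard. The degree is a
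different measure, since one colour may be used on many edges. By
Theorem~\ref{thm:parity}, it can be computed with any algorithm for parity games,
such as that of~\cite{Calude}.

\paragraph{Related work in probability.}
An $\eps$-environment with two outcomes is a semi-random source in the sense of
Santha and Vazirani~\cite{SV}. Analysing a Markov chain by the orders of
magnitude of its rare transitions is classical, for example in simulated
annealing~\cite{Hajek,Tsitsiklis}. Lemma~\ref{lem:colours} applies this
separation of scales to the value function of a game, and reads each scale as one
fairness constraint.

\paragraph{Discussion.}
The authors of~\cite{ADR} conclude that stochastic fairness is the better-behaved
notion, chiefly for algorithmic reasons. Our results describe what it costs. A
stochastic-fair solution may rely on doubly exponentially many nested strokes of
luck. A state-action fair solution relies on a number bounded by the domain
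alone, and its existence guarantees an expected time linear in the size of the
goal automaton when the domain is fixed.

Two questions remain. Theorem~\ref{thm:exponent} uses the fact that an \LTLf\
goal is achieved at a finite time, and we have no analogue for general \LTL\
goals. Also, Theorem~\ref{thm:arbitrary} is tight for automata up to the constant
in the top exponent, but we have no matching upper bound for \LTL\ assumptions.

\end{document}
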